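# A Short Proof of a Corrected Privacy Guarantee for HD-Composition

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

HD-composition, due to Bu, Fu, Wong, Chen and Li, anonymizes a series of tables in which some sensitive values are permanent. Its main theorem asserts that an individual carries such a value in at most a fraction $1/\ell$ of the possible worlds. We prove this bound by a single involution, which exchanges the rows of two cohorts. Besides two bookkeeping conventions, the proof needs two conditions: nobody has roles for two permanent values at once, and possible worlds treat a replacement decoy as having held her role from the start. Examples with seven individuals show that the bound fails without the first condition, and also when replacements are counted as in the original proof sketch. The theorem as printed is therefore false, and we prove a corrected form of it.

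## 1. INTRODUCTION

A hospital that publishes its records usually divides the patients into groups and reveals only which diagnoses occur in each group. Repeated publication weakens this protection. An incurable disease follows its carrier from one release to the next, so an adversary can eliminate suspects by comparing groups.

HD-composition [1] counters this by accompanying each carrier, or *holder*, with $\ell-1$ *decoys*. The holders form one *cohort*, the decoys form $\ell-1$ more, and every group draws equally from all cohorts. Theorem 1 of [1] states that the disclosure risk is then at most $1/\ell$.

### 1.1 Motivation

The only earlier argument we know for this theorem is the proof sketch in [1]. It classifies histories by the number $k$ of cohorts in which nobody was ever replaced, conditions on the target having a role, and multiplies two probabilities, $k/\ell$ and $1/k$. The equidistribution claims behind this computation are not proved.

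Replacements are the source of the difficulty. In Table 1, let $\ell=2$ and let $s$ be a permanent value. Individuals $p,q$ hold $s$, and $a,b$ are their decoys. At time 3, $b$ acquires $s$. Her place as a decoy passes to $c$, and $d$ is recruited as a third decoy.

| Time | Groups, with the number of rows showing $s$ |
|---|---|
| 1 | $\{p,a\}$: 1; $\{q,b,c\}$: 1; $\{d,e\}$: 0 |
| 2 | $\{q,a\}$: 1; $\{p,b,c\}$: 1; $\{d,e\}$: 0 |
| 3 | $\{p,q,a,b,c,d,e\}$: 3 |

**Table 1: Three releases with one replacement**

The two cohorts have different histories, but their *last* members, $(p,q,b)$ and $(a,c,d)$, are interchangeable. Exchange the rows $p\leftrightarrow a$ and $q\leftrightarrow c$ at time 1, the rows $q\leftrightarrow a$ and $p\leftrightarrow c$ at time 2, and the rows of the two triples at time 3. The releases stay the same. Now $a$ and $c$ carry $s$ throughout, and $d$ acquires it at time 3.

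### 1.2 Contribution

We show that this exchange proves the bound (Theorem 1). It divides the table series generated by any one history into $\ell$ classes of equal size, and a given individual can carry $s$ in at most one class. No classification by $k$ and no comparison between histories is needed. The proof covers any $\ell$, any number of releases and permanent values, new holders, absences, replacements and extinctions, with the two conventions of Section 3.1.

We do not prove the unrestricted statement of [1], because it is false. Our theorem has two conditions.

1. **Single role.** Nobody is a holder or decoy for two permanent values at once. This is allowed in [1], but it can raise the risk to 1.
2. **Backdating.** In a possible world, a replacement decoy is treated as having held her role from the start. This is the purpose given to replacements in [1, §§3.2.1–3.2.2]. The proof sketch instead disqualifies any cohort with a replacement from being the holder cohort. Under that count, Table 1 is a counterexample.

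Section 2 fixes the setting, and Section 3 gives the mechanism and the proof. Section 4 contains the counterexamples. Section 5 discusses earlier work, and Section 6 concludes. No result of [1] is used in our proofs.

## 2. PROBLEM DEFINITION

Fix $\ell\ge2$, a finite set of individuals, and times $1,\dots,n$. In the table $T_j$, each individual is either *absent* or *present* with one *row*, the set of sensitive values she carries. Each value is *permanent* or *transient*. An *extinct* individual is publicly known to be absent from then on. The others are *alive*.

The release $T_j^*$ partitions the individuals into *groups* and shows the multiset of rows in each group. As in [1, §3.3.1], the adversary can find the members of each group from a public registration list. Until Section 3.3, this list is fixed and the adversary has no private knowledge of who is present. This is the setting of [1, Theorem 1].

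DEFINITION 1 (POSSIBLE TABLE SERIES). *A series $T=(T_1,\dots,T_n)$ is **possible** if*

- *(P1) at each time, every group has its published multiset of rows;*
- *(P2) only living individuals are present;*
- *(P3) whoever carries a permanent value carries it at all later times at which she is present.*

Following [1, §3.3.2], a *possible world* is a pair $(G,T)$, where $G$ is a history of the cohorts and $T$ is a possible table series generated by $G$. Both notions are made precise in Section 3. The history $G$ may range over any finite family of candidates that includes the true one.

DEFINITION 2 (RISK). *The quantity $risk(p,s,n)$ is the fraction of possible worlds in which $p$ carries $s$ at some time $j\le n$.*

A bound on this fraction also bounds the fraction at each single time.

## 3. HD-COMPOSITION

### 3.1 Containers and Cohorts

For each permanent value $s$, the publisher keeps $\ell$ cohorts of *$s$-instances*. An instance has a *container*, which is a region of the registration list, and an *owner* in that container. Different $s$-instances have different owners. An instance is *active* when its owner is present.

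When an individual first shows $s$, each cohort receives a new instance. She owns the one in the holder cohort for good, and decoys own the others. A decoy who acquires $s$, or whose presence no longer matches what is needed, passes her instance to a *buddy*. This is a member of the container who owns no instance and has been alive in the container at every earlier release since the instance was created. If a decoy acquires $s$ and has no buddy, her value is suppressed. By the true tables we mean the tables after suppression.

Every release obeys the *partition rule* [1, Principle 2]: a group has equally many owners from each cohort of $s$, and it includes the whole container of each owner in it.

We adopt two conventions on points that [1] leaves open.

- **Presence.** The equal numbers in the partition rule count present owners.
- **Extinction.** An individual who is extinct at time $j$ neither gives up nor receives an instance after time $j$. Instances retired because of extinctions stay on record as inactive instances, each owned by the extinct individual who retired it.

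We also make the following part of the public mechanism.

ASSUMPTION 1 (SINGLE ROLE). *Nobody owns instances of two different permanent values at the same time.*

The proof uses only three properties of the resulting history.

DEFINITION 3 (FORMATION SERIES). *A **formation series** $G$ lists, for each permanent value, cohorts of instances numbered $1,\dots,\ell$, with no mark on the holder cohort. For each instance $I$ and each time $j$ from its creation on, it records the container, the owner $o_j(I)$, and whether $I$ is active. We call $o_n(I)$ the **last owner**. At every time $j$:*

- *(F1) different instances have different owners;*
- *(F2) for each group and each permanent value, all $\ell$ cohorts have equally many active instances with owners in that group;*
- *(F3) if $o_j(I)\ne o_n(I)$, these two individuals are alive at time $j$ and lie in the same group of $T_j^*$.*

Every run yields a formation series. Assumption 1 gives (F1), and the partition rule gives (F2). For (F3), the individual $o_j(I)$ gave up $I$ after time $j$ and $o_n(I)$ received it after time $j$, so both were alive at time $j$. Since $o_n(I)$ received $I$ as a buddy, she was in its container at time $j$, and hence in the group of $o_j(I)$.

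### 3.2 Privacy Guarantee

The phrase "generated by $G$" has no formal definition in [1]. We define it through the last owners, which is the backdating condition.

DEFINITION 4 (GENERATED SERIES). *A possible table series $T$ is **generated by** $G$ if*

- *(G1) from the creation of an instance on, its last owner is present exactly when the instance is active;*
- *(G2) for each permanent value $s$ there is a cohort $h$ such that, at every time, the carriers of $s$ are exactly the last owners of the active $s$-instances in cohort $h$.*

Conditions (G1) and (G2) imply (P3): if a carrier of $s$ is present later, her instance is active then, so she carries $s$ again. Thus (P3) needs no separate check below.

We first show that backdating keeps the true holders. In particular, possible worlds exist.

LEMMA 1. *Under Assumption 1, the formation series of a run generates a table series in which each permanent value has its true carriers at every time.*

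**Proof**: Start from the true tables and fix $j$. Consider the instances existing at time $j$ with $o_j(I)\ne o_n(I)$. Let $X$ be their owners at time $j$ and $Y$ their last owners. By (F1) and (F3), the map $o_j(I)\mapsto o_n(I)$ is a bijection $X\to Y$ that preserves groups. Extend it, within each group, to a permutation $\pi$ of $X\cup Y$, and give $\pi(x)$ the row or absence that $x$ had.

This preserves (P1). It preserves (P2) because everyone in $X\cup Y$ is alive. If $o_j(I)=o_n(I)$, this individual lies outside $X\cup Y$ by (F1). So for every $I$, the last owner now has what the owner at time $j$ had, which gives (G1). Holder instances never change owner, so no permanent value has moved, which gives (G2). ■

THEOREM 1. *Under Assumption 1, with possible worlds given by Definitions 3 and 4, every individual $p$ and permanent value $s$ satisfy*

$$risk(p,s,n)\le 1/\ell .$$

*More precisely, for each formation series $G$, at most a fraction $1/\ell$ of the table series generated by $G$ ever link $p$ to $s$.*

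**Proof**: Fix $G$. If no $s$-instance is ever active, nobody carries $s$ and we are done. Otherwise, let $W_h$ be the set of generated series in which (G2) holds for $s$ with cohort $h$. By (F2), every cohort has an active instance at some time. By (F1), different cohorts have disjoint sets of last owners. Hence $W_1,\dots,W_\ell$ partition the generated series, and all series linking $p$ to $s$ lie in a single $W_h$. It suffices to show that $|W_h|=|W_k|$ for $h\ne k$.

For each time $j$, consider the last owners of the $s$-instances active at $j$. By (F2) and (F3), each group contains equally many of them from cohorts $h$ and $k$. Pair those from $h$ with those from $k$ inside each group, using $G$ alone. Given a table series, **exchange the rows of each pair at each time**.

Apply this to a series in $W_h$. By (G1), all paired individuals are present. Rows therefore stay in their groups and nobody's presence changes, so (P1), (P2) and (G1) are preserved. By (F1) and (G2), the exchanged rows contain no permanent value other than $s$, so (G2) is preserved for the other values. For $s$, it now holds with cohort $k$.

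The exchange thus maps $W_h$ into $W_k$, and likewise $W_k$ into $W_h$. It is its own inverse, so $|W_h|=|W_k|$. Summing over $G$ gives the bound on the risk. ■

Since the bound holds for each $G$, it also holds under any weighting of the formation series.

### 3.3 Refinement

The refined mechanism of [1, §3.4] lets the registration list change, and lets the adversary know the presence history of a set $K$ of individuals. Only table series that agree with this knowledge are then possible.

We count a person who is not yet registered as not alive. When a moving owner is given a new container, we regard her instance as continuing. With buddies as defined in Section 3.1, the verification of (F1)–(F3) is unchanged.

THEOREM 2. *In the refined setting, under Assumption 1 and Definitions 3 and 4, the following hold.*

1. *For every $K$, $G$, $p$ and permanent $s$, at most a fraction $1/\ell$ of the series generated by $G$ ever link $p$ to $s$.*
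2. *Suppose that each decoy instance of the run has, at every time from its creation on, $|K|+1$ present and $|K|+1$ absent living buddies reserved for it alone. Then some formation series generates a possible table series.*
3. *Suppose that rows are single values, and that each transient value fills at most $1/\ell$ of the transient rows of each group. Then for each $G$, $p$, time $j$ and transient $v$, at most a fraction $1/\ell$ of the generated series link $p$ to $v$ at time $j$.*

**Proof**: (1) The exchange in Theorem 1 changes nobody's presence, so it respects the adversary's knowledge.

(2) At each time, replace the owner of each decoy instance by a reserved buddy outside $K$ with the same presence. Reservation gives (F1). Buddies share the owner's group and have been alive in the container since its instance was created, which gives (F2) and (F3). The proof of Lemma 1 now applies, with $X\cup Y$ disjoint from $K$.

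(3) Permute the transient rows of $p$'s group at time $j$ among the individuals who have them. This preserves the set of generated series. In each orbit, either $p$ has no transient row, or the fraction of series giving her $v$ equals the share of $v$ among these rows. ■

## 4. FAILURES OF THE UNRESTRICTED STATEMENTS

In all examples, $\ell=2$, the list is fixed, everyone is always present, and $K$ is empty. Unless stated otherwise, rows are single values and unspecified rows have distinct transient values. The groups can be realized by predicates on a list with one attribute per release, holding the individual's group number.

Each run obeys both partition principles of [1]. Some containers have no buddies. This is permitted by [1, §3.2.5] and also occurs in the worked example of [1, §3.3.1].

### 4.1 Counting Without Backdating

Call a world *strict* if its holders are the owners in a cohort where no instance ever changed owner. These are the worlds counted in the proof sketch of [1].

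PROPOSITION 1. *For the releases in Table 1, $p$ carries $s$ in more than half of the strict worlds.*

**Proof**: The run of Section 1.1, with container $\{b,c\}$ for decoy $b$, is a strict world with a replacement.

In any strict world, each cohort has two instances created at time 1 and a third created at time 3. The group $\{p,a\}$ at time 1 forces $p$ and $a$ to be owners in different cohorts. The group $\{q,a\}$ at time 2 does the same for $q$ and $a$. A container must lie inside one group at both times, so these three owners are alone in their containers and are never replaced. The cohort of $p$ therefore consists of the instances of $p$ and $q$ and one created at the last release. It never has a replacement.

For a formation series without replacements, strict worlds agree with Definition 4, and the exchange in Theorem 1 shows that $p$ is a holder in exactly half of them. In every strict world with a replacement, the other cohort is disqualified, so $p$ is a holder. At least one such world exists. ■

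The same argument applies if formation series, rather than worlds, are weighted equally. It also locates the error in the sketch. For $k=1$, the instance of $p$ lies in an unchanged cohort with probability 1, whereas the sketch uses $k/\ell=1/2$.

### 4.2 Roles for Two Permanent Values

PROPOSITION 2. *Without Assumption 1, a shared decoy can give risk $2/3$, and a holder of two permanent values can have risk 1. This holds with or without backdating.*

| Time | Groups, with their permanent values |
|---|---|
| 1 | $\{p,p',d\}$: $s,t$; $\{q,a\}$: $s$; $\{q',a'\}$: $t$ |
| 2 | $\{q,q',d\}$: $s,t$; $\{p,a\}$: $s$; $\{p',a'\}$: $t$ |

**Table 2: Two releases in which $d$ has two roles**

**Proof**: In Table 2, no two individuals share a group twice. Containers are therefore singletons, and no replacement is possible. Each $s$-cohort is a pair meeting all four groups that show $s$, so the $s$-cohorts are $\{p,q\}$ and $\{d,a\}$. Similarly, the $t$-cohorts are $\{p',q'\}$ and $\{d,a'\}$. The formation series is thus unique up to numbering.

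Suppose that $p,q$ hold $s$ and $p',q'$ hold $t$. No published row contains both values, so $d$ cannot hold both. Three of the four choices of holder cohorts remain, and each determines one table series. Two of them link $p$ to $s$.

Suppose instead that $d,a$ hold $s$ and $d,a'$ hold $t$. A person's values are published in one row [1, Definition 2], so the row $\{s,t\}$ appears in the first group of each release. Only $d$ belongs to both groups. ■

### 4.3 Transient Values

Lemma 2 and Theorem 2 of [1] also claim the bound for transient values, provided each fills at most $1/\ell$ of *all* rows in a group. This is insufficient.

Let $p$ hold $s$, with decoy $a$. At time 1, publish the group $\{p,a,u,w\}$ with rows $s$, Flu, Flu, Fever. At time 2, publish $\{p,a\}$ with $s$, Flu and $\{u,w\}$ with Flu, Fever. The second release shows that $u$ is not a holder. The three transient rows at time 1 can be permuted freely among the non-holders, so $u$ has Flu at time 1 in $2/3$ of the worlds. This is why part 3 of our Theorem 2 counts only transient rows.

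## 5. RELATED WORK

The mechanism and the idea of including cohorts in a possible world are due to Bu et al. [1]. Two ingredients of our proof also appear there informally. Their Section 3.3.2 treats a six-person example one formation at a time, and their Section 3.2 motivates buddies by the wish that a successor should pass for the original decoy. Our contribution is to make the latter idea a definition, extend the former count to every history by an explicit bijection, and give the counterexamples.

Exchanging values to show that classes of possible tables have equal size is a familiar technique. Symmetry arguments of this kind underlie the analysis of $m$-invariance by Xiao and Tao [4] and of transparent anonymization by Xiao, Tao and Koudas [5]. Bounding the probability of *ever* being linked to a value, as in Definition 2, is the global guarantee that Wong et al. [2] study for transient values.

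Like [1], we count worlds that are consistent with the structural rules of the mechanism. An adversary who models how a particular implementation chooses its decoys and groups may learn more, as in the attacks of [3, 5]. Our theorems do not address that adversary.

## 6. CONCLUSIONS

When each individual has a single role and replacements are backdated, the $1/\ell$ bound for permanent values follows from exchanging two cohorts. The bound fails if roles are shared, or if replacements are counted as in the original sketch. A natural next step is to design a replacement rule for which the bound holds under the strict count as well.
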